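# Rounding-based Moves via Path Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric labeling asks for a minimum energy labeling of a Markov random field whose pairwise potentials are multiples of a metric. Kumar's basic theorem on rounding-based moves states that complete move-making and complete rounding have the same tight guarantee, namely the submodular distortion of the metric. We give a short proof for every metric, without linear programming duality or uncrossing. It also yields a closed form: the guarantee is the largest stretch of the path that visits the labels in order. The wider claims of the original paper cannot be proved as stated. We show that equality fails for a semi-metric on five labels, and that for interval and hierarchical moves it fails for a metric on three labels. We then prove corrected versions of the interval and hierarchical theorems for metrics.

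## 1 Introduction

A pairwise Markov random field (MRF) scores an assignment of labels to the vertices of a graph by an energy, which has one term per vertex and one per edge. In metric labeling, each edge pays in proportion to the distance between the labels of its endpoints. Two families of approximate minimizers are widely used: (i) move-making algorithms, built on minimum $st$-cuts [1, 5, 10, 11]; and (ii) randomized rounding of a linear programming (LP) relaxation [3, 7].

Kumar [8] paired three rounding procedures (complete, interval and hierarchical) with three move-making algorithms, and stated that each pair has equal tight guarantees. The setting of [8] is a metric, although both [8] and its journal version [9] extend the claim to semi-metrics. The central result is Theorem 1 of [8], on the complete pair, since the other two proofs are modifications of its proof. That proof takes five lemmas. It computes the expected rounded distance, identifies it with the cost of an uncrossing coupling, and extracts a tight example from an uncrossing optimal solution of a dual LP.

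We prove this theorem for every metric, including the attainment of both guarantees. The main observation is that the best submodular overestimate of a metric can be written down: it is the length of the walk through consecutive labels. The same walk gives the tight example, so the dual is never needed. The whole proof is Appendix A.

The rest of the paper concerns the remaining claims of [8], which we do not prove as stated because they are false. Proposition 1 refutes the extension to semi-metrics, and Proposition 2 refutes Theorems 2 and 3 of [8]. In their place we prove two results for metrics, using overestimates built from path distances. Interval moves are always at least as good as interval rounding. Hierarchical moves exactly match hierarchical rounding when every level uses the complete step.

## 2 Preliminaries

**Metric Labeling.** The labels are $\mathbf L=\{1,\dots,h\}$, with $h\ge2$. A distance function, or semi-metric, is a symmetric function $d$ on $\mathbf L\times\mathbf L$ that is zero on the diagonal and positive elsewhere. A metric also obeys the triangle inequality. We fix an orientation $(a,b)$ of each edge. The energy of a labeling $\mathbf x$ is

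$$Q(\mathbf x)=\theta(\mathbf x)+\sum_{(a,b)}w_{ab}\,d(x_a,x_b),\qquad \theta(\mathbf x)=\sum_a\theta_a(x_a),$$

where the $\theta_a$ are arbitrary and $w_{ab}\ge0$.

**Multiplicative Bound.** For a given $d$, the tight multiplicative bound of an algorithm is the least $B$ such that

$$Q(\hat{\mathbf x})\le\theta(\mathbf x^*)+B\sum_{(a,b)}w_{ab}\,d(x_a^*,x_b^*)\tag{1}$$

for every instance, optimal labeling $\mathbf x^*$ and possible output $\hat{\mathbf x}$. As in [8], ties may be broken arbitrarily.

**Linear Programming Relaxation.** A feasible solution consists of a distribution $y_a$ on $\mathbf L$ for each variable, and a coupling $y_{ab}$ of $y_a$ and $y_b$ for each edge. Writing $\langle\cdot,\cdot\rangle$ for the sum of entrywise products, the objective is $\sum_a\langle\theta_a,y_a\rangle+\sum w_{ab}\langle d,y_{ab}\rangle$.

**Approximation Factor.** Each rounding procedure below returns a random labeling in which $\hat x_a$ has distribution $y_a$. Its tight approximation factor is the least $F$ such that every feasible solution satisfies

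$$\mathbb E\,d(\hat x_a,\hat x_b)\le F\,\langle d,y_{ab}\rangle.\tag{2}$$

In each section, $B$ and $F$ refer to the methods of that section.

**Submodularity.** A function $g$ of two ordered arguments is submodular if, for all $k,l$,

$$c_{kl}:=g(k,l+1)+g(k+1,l)-g(k,l)-g(k+1,l+1)\ge0.$$

An energy with submodular pairwise terms can be minimized by one minimum $st$-cut [4]. This makes the algorithms efficient, but our proofs do not use it.

## 3 Complete Rounding and Complete Move

Complete rounding draws a single uniform $r\in[0,1]$. It gives each variable $a$ the least label $l$ with $Y_a(l)\ge r$, where $Y_a(l)=\sum_{k\le l}y_a(k)$.

Complete move-making first solves

$$S=\min\{t:\ d\le g\le t\,d\ \text{ for some submodular } g\}.\tag{3}$$

The value $S$ is the submodular distortion of $d$. The algorithm takes any optimal $g$, denoted $\bar d$, and minimizes the energy with $\bar d$ in place of $d$.

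Define the *path distance* $\rho(i,j)$ as the sum of $d$ over the steps of the monotone walk $i,i\pm1,\dots,j$.

**Theorem 1.** *For every metric $d$,*

$$B=F=S=\max_{i\ne j}\frac{\rho(i,j)}{d(i,j)}.$$

*Equality is attained in (1), and in (2) at an optimal solution of the LP relaxation. For every semi-metric, $F\le B=S$.*

Appendix A proves this through the cycle $F\le S\le\max\rho/d\le F$. In particular, for a metric one can take $\bar d=\rho$ and skip problem (3). The triangle inequality cannot be dropped from the first statement.

**Proposition 1.** *There is a semi-metric on five labels with $F\le3$ and $B=S\ge10/3$.*

The example is in Appendix D. It implies that the uncrossing optimal dual solution asserted in Lemma 5 of [8] need not exist for a semi-metric.

## 4 Interval Rounding and Interval Moves

From now on $d$ is a metric. Fix a length $q$, and let $\mathcal I$ be the family of intervals $[z,z+q-1]\cap\mathbf L$ indexed by $z=2-q,\dots,h$. Every label lies in exactly $q$ of them.

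Interval rounding [3] repeats the following round until all variables are labeled. Draw $I\in\mathcal I$ and $r\in[0,1]$ uniformly. Give each unlabeled variable $a$ the least $l\in I$ with $Y_a^I(l)\ge r$, if there is one. Here $Y_a^I(l)=\sum_{k\in I,\,k\le l}y_a(k)$.

An interval move lets each variable take a label in $I$ or keep its current label. We write $*$ for the second option and order it after the last label $e$ of $I$. For an edge with current labels $(u,v)$, and for $i,j\in I$, we replace $d$ by

$$\begin{aligned}
g_I^{uv}(i,j)&=\rho(i,j), & g_I^{uv}(i,*)&=\rho(i,e)+d(e,v),\\
g_I^{uv}(*,j)&=d(u,e)+\rho(e,j),\quad & g_I^{uv}(*,*)&=d(u,v).
\end{aligned}\tag{4}$$

The move minimizes the resulting energy, and is accepted if it lowers $Q$. The algorithm stops when no $I\in\mathcal I$ gives an accepted move.

In [8] the overestimate comes from an LP (problem (5) there), which is written only for $u,v\notin I$. In that case (4) is its pointwise least feasible solution, and hence an optimal one. We use (4) for all $u,v$.

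**Theorem 2.** *For every metric and every $q$, interval move-making with (4) satisfies $B\le F$.*

The proof is in Appendix B. Thus any guarantee for interval rounding on a metric carries over to interval moves. The equality claimed in Theorem 2 of [8], however, can fail by an arbitrarily large factor.

**Proposition 2.** *Let the labels $1,2,3$ be the points $0,1,N$ of the real line, where $N\ge3$, and let $q=2$. Then $B\le1+2/(N-1)$ and $F\ge N$.*

The proof is in Appendix D. It does not depend on our convention for current labels inside $I$.

## 5 Hierarchical Rounding and Hierarchical Moves

A hierarchical clustering is a rooted tree of clusters. Its root is $\mathbf L$, its leaves are the single labels, and every other cluster, like the root, is partitioned by its ordered children. We write $C_1,\dots,C_m$ for the children of $C$.

The methods of [8], which extend those of [7, 10], apply a complete or an interval step at each level. With two levels and an interval step, they are the methods of Section 4. Proposition 2 therefore also refutes Theorem 3 of [8]. We show that equality does hold for complete steps.

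Hierarchical rounding draws one independent uniform number per level and sends each variable down from the root. At $C$, variable $a$ chooses a child by complete rounding of the distribution $(y_a(C_l)/y_a(C))_l$.

Hierarchical move-making works upward from the constant labelings at the leaves. At $C$, it combines the labelings $\mathbf x^1,\dots,\mathbf x^m$ of the children by choosing an index $c_a$ for each variable and setting $x^C_a=x_a^{c_a}$. It outputs the labeling of the root. Neighbors may now have different candidate labels, and [8] does not specify the overestimate for this situation. We choose the indices to minimize

$$\sum_a\theta_a(x_a^{c_a})+\sum_{(a,b)}w_{ab}\Big[d(x_a^{c_a},x_b^{c_a})+\rho_b(c_a,c_b)\Big],\tag{5}$$

where $\rho_b$ is the path distance along the list $x_b^1,\dots,x_b^m$. The bracket is at least $d(x_a^{c_a},x_b^{c_b})$. It is submodular, being a path distance plus a function of $c_a$ alone.

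A *selection* $\sigma$ picks a child index $\sigma(C)$ at every non-leaf cluster. Following it down from $C$ leads to a label $\operatorname{rep}(C)$. Let $C[i]$ be the index of the child containing $i$ if $i\in C$, and $\sigma(C)$ otherwise. With $\rho_C$ the path distance along $\operatorname{rep}(C_1),\dots,\operatorname{rep}(C_m)$, define

$$T_\sigma(i,j)=\sum_{C\text{ non-leaf}}\rho_C\big(C[i],C[j]\big),\qquad K=\max_{\sigma,\ i\ne j}\frac{T_\sigma(i,j)}{d(i,j)}.$$

**Theorem 3.** *For every metric and every clustering, hierarchical move-making with (5) and hierarchical rounding with complete steps satisfy $B=F=K$.*

The proof is in Appendix C. Here the examples for rounding approach $K$ in a limit.

## 6 Discussion

For a metric, complete moves and complete rounding have the same guarantee because, in the worst case, both pay for the walk through consecutive labels. Summing such walks over a tree gives the hierarchical guarantee. Interval methods differ because rounding averages over all the intervals, whereas a local optimum benefits from the best subfamily that covers the labels evenly.

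We leave two questions open. Does $B\le F$ hold for deeper hierarchies with interval steps? Which semi-metrics satisfy $F=S$?

## References

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 2001.

[2] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. *JCSS*, 2000.

[3] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 2005.

[4] B. Flach and D. Schlesinger. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.

[5] A. Gupta and E. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, 2000.

[6] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

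[7] J. Kleinberg and E. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[8] M. P. Kumar. Rounding-based moves for metric labeling. In *NIPS*, 2014, with its supplementary technical report.

[9] M. P. Kumar and P. K. Dokania. Rounding-based moves for semi-metric labeling. *JMLR*, 2016.

[10] M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *UAI*, 2009.

[11] M. P. Kumar, O. Veksler, and P. Torr. Improved moves for truncated convex models. *JMLR*, 2011.

[12] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). In *ICML*, 2021.

[13] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[14] A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 1980.

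## Appendix A: Proof of Theorem 1

Nothing in this appendix uses the symmetry of $d$. The upper bounds $B\le S$ and $F\le S$ are deduced as in [8]. Lemma 2 and its proof are classical [6, 14]. Li and Anantharam [13, Section 2.3] noted that shifting a uniform distribution is bad for this type of rounding, and our tight example is a discrete shift.

**Lemma 1.** *For every distance function, $B=S$, and equality is attained in (1).*

*Proof.* Let $\bar Q$ be the energy with $\bar d$ in place of $d$. Since $d\le\bar d\le Sd$,

$$Q(\hat{\mathbf x})\le\bar Q(\hat{\mathbf x})\le\bar Q(\mathbf x^*)\le\theta(\mathbf x^*)+S\sum w_{ab}\,d(x_a^*,x_b^*).$$

By minimality of $S$, some $i\ne j$ have $\bar d(i,j)=Sd(i,j)$. Take one edge of weight 1. Set $\theta_a(i)=\theta_b(j)=0$ and $\theta_b(i)=\bar d(i,j)$, and make all other unary potentials larger than $\bar d(i,j)$. Then $(i,j)$ minimizes $Q$, with value $d(i,j)$. The labeling $(i,i)$ minimizes $\bar Q$ and has $Q(i,i)=Sd(i,j)$. ∎

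**Lemma 2.** *If $g$ is submodular, complete rounding satisfies $\mathbb E\,g(\hat x_a,\hat x_b)\le\langle g,y_{ab}\rangle$.*

*Proof.* Telescoping in both arguments gives

$$g(i,j)=g(i,h)+g(h,j)-g(h,h)-\sum_{k,l<h}c_{kl}\,\mathbf 1[i\le k,\ j\le l],\qquad c_{kl}\ge0.$$

The expectation of the first three terms depends only on the marginals. Under any coupling, the event $\{i\le k,\ j\le l\}$ has probability at most $\min\{Y_a(k),Y_b(l)\}$. Under complete rounding it is the event $r\le\min\{Y_a(k),Y_b(l)\}$, so it has exactly that probability. ∎

*Proof of Theorem 1.* Given Lemma 1, three inequalities remain.

*(i) $F\le S$.* For any distance function, Lemma 2 gives

$$\mathbb E\,d(\hat x_a,\hat x_b)\le\mathbb E\,\bar d(\hat x_a,\hat x_b)\le\langle\bar d,y_{ab}\rangle\le S\langle d,y_{ab}\rangle.$$

*(ii) $S\le\max\rho/d$.* The increment $\rho(i,j+1)-\rho(i,j)$ equals $d(j,j+1)$ for $i\le j$, and $-d(j+1,j)$ for $i>j$. It is nonincreasing in $i$, so $\rho$ is submodular. The triangle inequality gives $\rho\ge d$. Hence $g=\rho$ is feasible in (3) with $t=\max\rho/d$.

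*(iii) $\max\rho/d\le F$.* Take a maximizing pair $(i,j)$, and let $i=k_0,k_1,\dots,k_s=j$ be its monotone walk. Let $y_{ab}$ be uniform on the $s$ pairs

$$(i,j),\ (k_1,k_1),\ \dots,\ (k_{s-1},k_{s-1}).$$

Its cost is $d(i,j)/s$. Its marginals are uniform on $\{k_0,\dots,k_{s-1}\}$ and on $\{k_1,\dots,k_s\}$. Complete rounding therefore returns a uniformly random step $(k_{t-1},k_t)$ of the walk, at expected cost $\rho(i,j)/s$. This closes the cycle and attains equality in (2).

Finally, this solution is optimal for the LP on one edge of weight 1 with $\theta_a(k)=-d(k,j)$ and $\theta_b(l)=d(l,j)$. Indeed, the pair $(k,l)$ has energy $d(k,l)+d(l,j)-d(k,j)\ge0$, which is zero on the support of $y_{ab}$. ∎

## Appendix B: Proof of Theorem 2

We first check the claims about (4). It overestimates $d$ by the triangle inequality, and it is submodular on $I\times I$ by step (ii) above. The remaining submodularity constraints are equalities, except for the last, which reads $d(u,v)\le d(u,e)+d(e,v)$. Conversely, any feasible $g$ for the LP of [8] has $g(j,j)=0$ for $j\in I$. Submodularity then gives $g(i,k)\ge g(i,j)+g(j,k)$ whenever $j\in I$ lies between the positions $i$ and $k$. Iterating this and using $g\ge d$ shows that $g$ is at least (4).

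Write $i_I=i$ if $i\in I$, and $i_I=*$ otherwise. For a subfamily $\mathcal J$ of $\mathcal I$ that covers each label exactly $c\ge1$ times, define

$$G_{\mathcal J}(i,j,k)=\frac1c\sum_{I\in\mathcal J}g_I^{kk}(i_I,j_I),\qquad K_{\mathcal J}=\max_{i\ne j,\ k}\frac{G_{\mathcal J}(i,j,k)}{d(i,j)}.$$

The function $G_{\mathcal J}$ is symmetric in $i,j$ and vanishes when $i=j$. Our first lemma sums local optimality conditions, as in [1, 5, 8, 11].

**Lemma 3.** *For every such $\mathcal J$, $B\le K_{\mathcal J}$.*

*Proof.* For an edge $(a,b)$, abbreviate $(i,j)=(x_a^*,x_b^*)$ and $(u,v)=(\hat x_a,\hat x_b)$. At termination, $Q(\hat{\mathbf x})$ is at most the overestimated energy of any move. Consider the move in which $a$ takes $x_a^*$ if $x_a^*\in I$, and $*$ otherwise. It gives

$$0\le\sum_{a:\,x_a^*\in I}\big(\theta_a(x_a^*)-\theta_a(\hat x_a)\big)+\sum_{(a,b)}w_{ab}\big(g_I^{uv}(i_I,j_I)-d(u,v)\big).\tag{6}$$

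Moreover,

$$g_I^{uv}(i_I,j_I)-d(u,v)\le g_I^{vv}(i_I,j_I)-\mathbf 1[i\in I]\,d(u,v).$$

This is an equality unless $i\notin I$ and $j\in I$, in which case it says $d(u,e)-d(u,v)\le d(v,e)$. Summing (6) over $\mathcal J$ and dividing by $c$ yields

$$Q(\hat{\mathbf x})\le\theta(\mathbf x^*)+\sum_{(a,b)}w_{ab}\,G_{\mathcal J}(x_a^*,x_b^*,\hat x_b).\qquad∎$$

Next we round a nearly integral solution. Such solutions were used to relate rounding to expansion moves for the uniform metric in [12].

**Lemma 4.** *$F\ge K_{\mathcal I}$.*

*Proof.* Fix $i<j$, a label $k$, and $0<\varepsilon\le1/(h+1)$. Let $y_{ab}$ put mass $\varepsilon$ on $(i,j)$, mass $\varepsilon$ on each $(l,l)$ with $l\ne k$, and mass $1-h\varepsilon$ on $(k,k)$. Its cost is $\varepsilon d(i,j)$, and both marginals give every label mass at least $\varepsilon$.

Consider a round with interval $I$ in which both variables are still unlabeled. For $l\in I$,

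$$Y_a^I(l)-Y_b^I(l)=\varepsilon\big(\mathbf 1[i\in I,\ i\le l]-\mathbf 1[j\in I,\ j\le l]\big).$$

For each $l$ where this is nonzero, $r$ falls between the two values with probability $\varepsilon$. Because all masses are at least $\varepsilon$, these events are disjoint and have the following outcomes.

- If $l<e$, the variables receive $l$ and $l+1$ in some order.
- If $l=e$, one receives $e$ and the other stays unlabeled. Its eventual label follows its marginal, and so equals $k$ with probability at least $1-h\varepsilon$.

By (4), these events contribute at least $\varepsilon(1-h\varepsilon)\,g_I^{kk}(i_I,j_I)$ in expected distance.

A round labels at least one of the two variables with probability

$$\frac1{|\mathcal I|}\sum_I\max\{y_a(I),y_b(I)\}\le \frac{q(1+\varepsilon)}{|\mathcal I|}.$$

Conditioning on the first such round gives

$$\mathbb E\,d(\hat x_a,\hat x_b)\ge\frac{\varepsilon(1-h\varepsilon)}{1+\varepsilon}\,G_{\mathcal I}(i,j,k).$$

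Divide by $\varepsilon d(i,j)$ and let $\varepsilon\to0$. ∎

The two lemmas give $B\le K_{\mathcal I}\le F$, which is Theorem 2.

## Appendix C: Proof of Theorem 3

**Lemma 5.** *$B=K$.*

*Proof. Upper bound.* Let $Q_a(\mathbf x)=\theta_a(x_a)+\sum_b w_{ab}d(x_a,x_b)$, where the sum runs over edges oriented out of $a$. Then $Q=\sum_aQ_a$. At a cluster $C$, objective (5) equals $\sum_aU_a(c)$, where

$$U_a(c)=Q_a(\mathbf x^{c_a})+\sum_b w_{ab}\,\rho_b(c_a,c_b).$$

Let $\hat c$ be the chosen minimizer. Since the bracket in (5) is an overestimate, $Q_a(\mathbf x^C)\le U_a(\hat c)$.

Put $V=\{a:x_a^*\in C\}$. For $a\in V$, let $c_a$ index the child containing $x_a^*$. For $a\notin V$, let $c_a=\hat c_a$. Minimality of $\hat c$ gives

$$\sum_{a\in V}Q_a(\mathbf x^C)\le\sum_{a\in V}U_a(c)+\sum_{a\notin V}\big(U_a(c)-U_a(\hat c)\big).$$

The right side is $\sum_{a\in V}Q_a(\mathbf x^{c_a})$ plus one term for each edge. The coefficient of $w_{ab}$ is $\rho_b(c_a,c_b)$ if $a\in V$. Otherwise it is $\rho_b(\hat c_a,c_b)-\rho_b(\hat c_a,\hat c_b)\le\rho_b(\hat c_b,c_b)$.

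Let $\sigma_b$ be the selection that records the choices of $b$ at all clusters. Under $\sigma_b$ we have $\rho_C=\rho_b$ and $\sigma_b(C)=\hat c_b$. So in both cases the coefficient is at most the term of $C$ in $T_{\sigma_b}(x_a^*,x_b^*)$.

Now sum over $C$. For each $a$, the differences $Q_a(\mathbf x^C)-Q_a(\mathbf x^{c_a})$ telescope along the path from the root to the leaf $x_a^*$, with sum $Q_a(\hat{\mathbf x})-\theta_a(x_a^*)$. Therefore

$$Q(\hat{\mathbf x})\le\theta(\mathbf x^*)+\sum_{(a,b)}w_{ab}\,T_{\sigma_b}(x_a^*,x_b^*),$$

and $B\le K$.

*Lower bound.* Fix $\sigma,i,j$ attaining $K$. The function $T=T_\sigma$ is symmetric and obeys the triangle inequality.

Let $k=\operatorname{rep}(C_c)$ and $k'=\operatorname{rep}(C_{c'})$. Then $C'[k]=C'[k']$ for every $C'\ne C$. Indeed, if $C'$ is an ancestor of $C$, both index the child containing $C$, and otherwise both equal $\sigma(C')$. Hence $T(k,k')=\rho_C(c,c')$. Taking adjacent children shows that $K\ge1$.

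Let $f(k)=\min\{T(i,k),T(i,j)\}$, so that $f(k')-f(k)\le T(k,k')$ for all labels $k,k'$. Take one edge of weight 1 with $\theta_a=f$ and $\theta_b=-f$. Suppose inductively that each child of $C$ gives both variables its representative. Then (5) equals

$$f(\operatorname{rep}(C_{c_a}))-f(\operatorname{rep}(C_{c_b}))+\rho_C(c_a,c_b)\ge0,$$

with equality at $c_a=c_b=\sigma(C)$. Thus the algorithm may give both variables $\operatorname{rep}(C)$ at every $C$, and finish with energy 0.

For any labeling $(k,k')$, the number $t=f(k')-f(k)$ is at most both $T(i,j)$ and $Kd(k,k')$. Its energy is therefore

$$d(k,k')-t\ \ge\ -(1-1/K)\,t\ \ge\ -(1-1/K)\,T(i,j)\ =\ Q(i,j).$$

So $(i,j)$ is optimal, and (1) reads $0\le-T(i,j)+Bd(i,j)$. Hence $B\ge K$. ∎

For rounding we pass to nearby distributions by subdividing a segment, a device familiar from multiway cut [2].

**Lemma 6.** *$F=K$.*

*Proof.* Let $\Delta(p,p')$ be the expected distance between the labels obtained from distributions $p$ and $p'$ with the same random numbers. It obeys the triangle inequality.

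Let $p$ have full support. Applying the rounding rule for $p$ at every cluster, whether reached or not, defines a random selection $\sigma$. Independently draw $(i,j)$ from a coupling $y_{ab}$. For each gap $\gamma=(C,l)$ between consecutive children $C_l$ and $C_{l+1}$, put

$$\lambda_\gamma=d(\operatorname{rep}(C_l),\operatorname{rep}(C_{l+1})),\qquad s_\gamma=\mathbf 1\big[C[j]\le l\big]-\mathbf 1\big[C[i]\le l\big].$$

Then $T_\sigma(i,j)=\sum_\gamma|s_\gamma|\lambda_\gamma$. For $p'=p+\varepsilon(y_b-y_a)$ with small $\varepsilon>0$, we claim that

$$\Delta(p,p')=\varepsilon\sum_\gamma|\mathbb E s_\gamma|\;\mathbb E\lambda_\gamma+O(\varepsilon^2),\tag{7}$$

uniformly when the entries of $p$ are bounded away from zero.

To prove this, fix $\gamma=(C,l)$. Let $A=C_1\cup\dots\cup C_l$, and let $t(p)=p(A)/p(C)=\Pr(\sigma(C)\le l)$ be its threshold. All thresholds change by $O(\varepsilon)$ from $p$ to $p'$. So for small $\varepsilon$ the two descents can part only into adjacent children, and both reach $C$ with probability $p(C)+O(\varepsilon)$. They part at $\gamma$ if the next random number lies between $t(p)$ and $t(p')$. By the quotient rule,

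$$p(C)\big(t(p')-t(p)\big)=\varepsilon\big[(y_b-y_a)(A)-t(p)\,(y_b-y_a)(C)\big]+O(\varepsilon^2).$$

The bracket equals $\mathbb Es_\gamma$, because $\Pr(C[i]\le l)=y_a(A)+(1-y_a(C))\,t(p)$, and likewise for $j$. After parting, the descents use fresh random numbers, and both follow $\sigma$ except with probability $O(\varepsilon)$. Their expected distance is then $\mathbb E\lambda_\gamma+O(\varepsilon)$. This proves (7).

*Upper bound.* The variable $s_\gamma$ depends only on $(i,j)$ and the number used at $C$, while $\lambda_\gamma$ depends only on lower levels. They are independent, so

$$\sum_\gamma|\mathbb Es_\gamma|\,\mathbb E\lambda_\gamma\le\mathbb E\,T_\sigma(i,j)\le K\langle d,y_{ab}\rangle.$$

If $y_a$ and $y_b$ have full support, cut the segment between them into $n$ equal pieces. Apply (7) to each piece, add by the triangle inequality, and let $n\to\infty$. This gives $\Delta(y_a,y_b)\le K\langle d,y_{ab}\rangle$.

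In general, mix $y_{ab}$ with weight $\delta$ of the uniform distribution on the diagonal, and let $\delta\to0$. The thresholds at clusters of positive mass converge. Hence the rounded labels converge almost surely, and the inequality persists.

*Lower bound.* Let $\sigma^*,i,j$ attain $K$, and let $y_{ab}$ in (7) be the point mass at $(i,j)$. Then $p$ and $p'$ have a coupling of cost $\varepsilon d(i,j)$. Letting $\varepsilon\to0$ gives $Fd(i,j)\ge\sum_\gamma|\mathbb Es_\gamma|\,\mathbb E\lambda_\gamma$.

Choose $p$ of full support so that at every $C$ the child $\sigma^*(C)$ has conditional probability at least $1-\delta$. As $\delta\to0$ we have $\Pr(\sigma=\sigma^*)\to1$, and the sum tends to $T_{\sigma^*}(i,j)=Kd(i,j)$. ∎

Theorem 3 follows from Lemmas 5 and 6.

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take

$$d=\begin{pmatrix}0&1&1&5&2\\1&0&2&1&2\\1&2&0&1&3\\5&1&1&0&1\\2&2&3&1&0\end{pmatrix}.$$

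Suppose that $g$ is submodular and $d\le g\le td$. Expanding $c_{14}+c_{23}+c_{24}\ge0$ gives

$$g(1,4)+g(2,3)+g(3,5)\le g(1,5)+g(2,4)+g(3,3).$$

The left side is at least $10$ and the right side is at most $3t$. Thus $B=S\ge10/3$.

Let $g_1$ and $g_2$ be the distances obtained by placing the labels on a line at $(0,2,3,5,6)$ and at $(0,1,3,4,6)$. Both are path distances, so both are submodular. Their values are:

| pair | 12 | 13 | 14 | 15 | 23 | 24 | 25 | 34 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d$ | 1 | 1 | 5 | 2 | 2 | 1 | 2 | 1 | 3 | 1 |
| $g_1$ | 2 | 3 | 5 | 6 | 1 | 3 | 4 | 2 | 3 | 1 |
| $g_2$ | 1 | 3 | 4 | 6 | 2 | 3 | 5 | 1 | 3 | 2 |

Both are at most $3d$. Also, $g_1\ge d$ except on $\{2,3\}$, and $g_2\ge d$ except on $\{1,4\}$.

Fix a feasible solution and an edge. Both rounded labels are nondecreasing in $r$, so the unordered outcomes $\{1,4\}$ and $\{2,3\}$ cannot both occur. Hence one $g\in\{g_1,g_2\}$ dominates $d$ on every outcome. By Lemma 2,

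$$\mathbb E\,d(\hat x_a,\hat x_b)\le\mathbb E\,g(\hat x_a,\hat x_b)\le\langle g,y_{ab}\rangle\le3\langle d,y_{ab}\rangle.\qquad∎$$

*Proof of Proposition 2.* The intervals are $\{1\},\{1,2\},\{2,3\},\{3\}$. Since $d(1,2)=1$, Lemma 4 gives

$$F\ge G_{\mathcal I}(1,2,3)=\tfrac12\big(N+1+(N-1)+0\big)=N.$$

The subfamily $\mathcal J=\{\{1,2\},\{3\}\}$ covers each label once. For every $k$ we have $G_{\mathcal J}(1,2,k)=1$, and for $i\in\{1,2\}$,

$$G_{\mathcal J}(i,3,k)=d(i,2)+d(2,k)+d(k,3)\le d(i,3)+2.$$

As $d(i,3)\ge N-1$, Lemma 3 gives $B\le1+2/(N-1)$.

One could instead read [8] as omitting the option $*$ whenever the current label lies in $I$. For both intervals of $\mathcal J$, the distance $d$ is then already submodular on the available options. Every optimal overestimate therefore equals $d$, and these two moves are solved exactly. Inequality (6) still holds for them, because (4) is at least $d$, so the bound on $B$ is unchanged. ∎
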